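# A direct proof of dual first-order sufficient optimality conditions for the generalized problem of Bolza

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Galewska's dual first-order sufficient conditions for the generalized problem of Bolza in a separable Hilbert space. It consists in differentiating $\langle p,\dot x\rangle-H$ along a line segment. The hypotheses are unchanged, and the comparison arcs are those treated in the original proof, namely the arcs that lift to a dual arc near the reference one. Two examples show that the theorem is false if "lying in $T$" in its printed statement is read pointwise. When the auxiliary operator function $Q$ is absolutely continuous, we also prove a pointwise version, relative to the image of the dual tube.

## 1. Introduction

Let $X$ be a real separable Hilbert space. An *arc* is an absolutely continuous function $x:[a,b]\to X$; it has a strong derivative $\dot x\in L^1(a,b;X)$. The generalized problem of Bolza is

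$$\text{(P)}\qquad \text{minimize } J(x):=l(x(a),x(b))+\int_a^b L(t,x(t),\dot x(t))\,dt\quad\text{over all arcs } x.$$

Here $l$ and $L$ take values in $\mathbb R\cup\{+\infty\}$, and $L$ is measurable for the product of the Lebesgue $\sigma$-algebra in $t$ and the Borel $\sigma$-algebra in $(x,v)$. The associated Hamiltonian is

$$H(t,x,p):=\sup_{v\in X}\{\langle p,v\rangle-L(t,x,v)\}.\tag{1.1}$$

Rockafellar [6] gave sufficient conditions for (P) when $H$ is concave-convex. Zeidan [8, 9] dispensed with concavity by introducing an auxiliary matrix function. Młynarska [4] obtained dual conditions of this kind from Nowakowski's dual Hamilton–Jacobi inequality [5], and Galewska [3] established them in Hilbert space. Our subject is the main result of that paper, [3, Theorem 2].

The proof in [3] is the only one in this generality that we know. It first establishes a verification principle involving two functions $V$ and $W$. It then constructs quadratic $V$ and $W$ and checks the principle for them, which gives an intermediate criterion. Finally, it deduces the hypothesis of that criterion from a nonsmooth chain rule and a lemma whose proof is referred to [9].

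We need none of these steps. The main hypothesis turns out to say that the error in Hamilton's equations has a sign along a certain segment, and one integration over that segment proves the theorem. From nonsmooth analysis we use only the fact that the generalized directional derivative is the support function of the generalized gradient.

Two underlying ideas are borrowed. Exploiting a radial inequality for generalized gradients goes back to [9, Lemma 4.1] and [3, Lemma 1]. Comparing lifted curves through the Poincaré–Cartan form $p\,dx-H\,dt$ is the classical method of fields of extremals; see [1, Chapter 17] and, for Lipschitz flows, [7]. Our argument requires no flow or field of extremals.

The comparison class needs care. Let $\bar x,\bar p$ be arcs, let $\varepsilon>0$, and let $Q$ map $[a,b]$ into the space $L(X;X)$ of bounded operators. Put

$$\begin{aligned}
N_\varepsilon(\bar p)&:=\{r\in X:\ \|r-\bar p(\tau)\|<\varepsilon\text{ for some }\tau\in[a,b]\},\\
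T&:=\{(t,\ \bar x(t)-Q(t)(r-\bar p(t))):\ t\in[a,b],\ r\in N_\varepsilon(\bar p)\},\\
T_0&:=\{(t,\ \bar x(t)-Q(t)u):\ t\in[a,b],\ \|u\|<\varepsilon\}\subset T.
\end{aligned}$$

**Definition 1.** An arc $p$ is a *lift* of an arc $x$ if

$$\|p(t)-\bar p(t)\|<\varepsilon\quad\text{and}\quad x(t)=\bar x(t)-Q(t)(p(t)-\bar p(t))\qquad\text{for all }t\in[a,b].$$

The conclusion of [3, Theorem 2] is worded for arcs "lying in $T$". However, the endpoint hypothesis there concerns only arcs having a lift, and only these arcs are treated in the proof (see [3, (3.3) and (3.11)]). We prove the theorem for exactly this class. For all arcs whose graph is contained in $T$, which is the literal meaning of the wording, the statement is false.

Section 2 states the theorem and a pointwise supplement. Both are proved in Section 3, and Section 4 gives the counterexamples to the literal reading.

## 2. Main results

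Fix $\bar x,\bar p,\varepsilon,Q$ as above, with $J(\bar x)$ finite. We write $\partial H$ for Clarke's generalized gradient of $H$ with respect to $(x,p)$. The hypotheses of [3, Theorem 2] are the following.

**(Q)** For almost every $t$, the operator $Q(t)$ is self-adjoint and the derivative $\dot Q(t)$ exists in operator norm.

**(H1)** For almost every $t$ and every $v\in X$,
$$L(t,\bar x(t),\dot{\bar x}(t)+v)\ge L(t,\bar x(t),\dot{\bar x}(t))+\langle\bar p(t),v\rangle .$$

**(H2)** The function $H(t,\cdot,\cdot)$ is Lipschitz near $(\xi,r)$ whenever $(t,\xi)\in T$ and $r\in N_\varepsilon(\bar p)$. For almost every $t$, every $r\in N_\varepsilon(\bar p)$ and every $(\alpha,\beta)\in\partial H(t,\bar x-Q(r-\bar p),r)$,
$$\big\langle -Q\alpha+\beta+\dot Q(r-\bar p)-\dot{\bar x}-Q\dot{\bar p},\ r-\bar p\big\rangle\le0,\tag{2.1}$$
where all functions of time are evaluated at $t$.

**(H3)** Whenever $p$ is a lift of an arc $x$,
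$$l(x(a),x(b))-l(\bar x(a),\bar x(b))+\Big[\tfrac12\langle p+\bar p,\ x-\bar x\rangle\Big]_a^b\ge0.\tag{2.2}$$

**Theorem 1** (Galewska [3]). *Assume (Q) and (H1)–(H3). For every arc $x$ having a lift, $J(x)$ is well defined in $\mathbb R\cup\{+\infty\}$ and $J(x)\ge J(\bar x)$.*

The next result goes beyond what is proved in [3] and plays no part in the proof of Theorem 1. It allows $Q(t)$ to be singular.

**Theorem 2.** *Assume (Q) and (H1)–(H3), and let $Q$ be absolutely continuous in operator norm. Then the conclusion of Theorem 1 holds for every arc $x$ whose graph is contained in $T_0$.*

Such an arc need not have a lift. For example, take $X=\mathbb R$, $Q(t)=t$ on $[-1,1]$ and $x(t)=\bar x(t)+\varepsilon|t|/2$.

## 3. Proofs of main results

We use the following basic fact [2, Proposition 2.1.2], which is a consequence of the Hahn–Banach theorem. If a function $f$ on a Hilbert space is Lipschitz near $z$, then for every direction $w$,

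$$\limsup_{z'\to z,\ \lambda\downarrow0}\frac{f(z'+\lambda w)-f(z')}{\lambda}=\max_{\zeta\in\partial f(z)}\langle\zeta,w\rangle.\tag{3.1}$$

**Proof of Theorem 1.** Let $p$ be a lift of $x$. Put

$$y=x-\bar x,\qquad u=p-\bar p,\qquad x_s=\bar x+sy,\qquad p_s=\bar p+su\qquad(0\le s\le1).$$

Then $y=-Qu$, and $p_s$ is a lift of $x_s$. Fix a time $t$ at which these arcs are differentiable, $L(t,\bar x,\dot{\bar x})$ is finite, and (Q), (H1), (H2) hold. Almost every $t$ qualifies. Differentiating $x_s=\bar x-Q(p_s-\bar p)$ at $t$ gives

$$\dot Q(p_s-\bar p)-\dot{\bar x}-Q\dot{\bar p}=-\dot x_s-Q\dot p_s.\tag{3.2}$$

Consider the function

$$\varphi(s):=\langle p_s,\dot x_s\rangle-H(t,x_s,p_s).$$

It is locally Lipschitz by (H2), hence Lipschitz on $[0,1]$. By (1.1) we have $\varphi(1)\le L(t,x,\dot x)$, and by (H1) we have $\varphi(0)=L(t,\bar x,\dot{\bar x})$.

Let $s\in(0,1)$ be a point where $\varphi'$ exists. By (3.1), with direction $(y,u)$, some $(\alpha,\beta)\in\partial H(t,x_s,p_s)$ satisfies

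$$\varphi'(s)\ge\langle u,\dot x_s\rangle+\langle p_s,\dot y\rangle-\langle\alpha,y\rangle-\langle\beta,u\rangle.\tag{3.3}$$

Take $r=p_s$ in (2.1), substitute (3.2) and divide by $s$. The result is $\langle\beta-\dot x_s-Q(\alpha+\dot p_s),u\rangle\le0$. Since $Q$ is self-adjoint and $y=-Qu$, this reads

$$\langle\alpha+\dot p_s,y\rangle+\langle\beta-\dot x_s,u\rangle\le0.$$

Together with (3.3), it gives

$$\varphi'(s)\ge\langle p_s,\dot y\rangle+\langle\dot p_s,y\rangle=\frac{d}{dt}\langle p_s,y\rangle.\tag{3.4}$$

The right side is affine in $s$, so integration over $0\le s\le1$ yields

$$L(t,x,\dot x)-L(t,\bar x,\dot{\bar x})\ \ge\ \varphi(1)-\varphi(0)\ \ge\ \frac d{dt}\langle p_{1/2},y\rangle.\tag{3.5}$$

The function $\langle p_{1/2},y\rangle=\frac12\langle p+\bar p,x-\bar x\rangle$ is absolutely continuous. Thus the measurable function $t\mapsto L(t,x,\dot x)$ has an integrable minorant, and $J(x)$ is well defined. Integrating (3.5) over $[a,b]$ and adding (2.2), we obtain $J(x)\ge J(\bar x)$. ∎

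**Remark 1.** The intermediate criterion [3, Theorem 1] also follows, for the same class of arcs. It replaces (H2) by an assumption which, along a lift, reads

$$H(t,x,p)-H(t,\bar x,\bar p)\le\big\langle\dot{\bar x}+Q\dot{\bar p}-\tfrac12\dot Qu,\ u\big\rangle\quad\text{a.e.}$$

By (3.2), the right side equals $\langle\dot x_{1/2},u\rangle-\langle\dot p_{1/2},y\rangle$. Subtracting this inequality from the identity
$$\langle p,\dot x\rangle-\langle\bar p,\dot{\bar x}\rangle=\langle u,\dot x_{1/2}\rangle+\langle p_{1/2},\dot y\rangle$$
gives (3.5) directly.

**Proof of Theorem 2.** Put $y=x-\bar x$. For each $t$ choose $u(t)$ with $\|u(t)\|<\varepsilon$ and $y(t)=-Q(t)u(t)$. No regularity of $u$ is required. Put $p=\bar p+u$ and $q=\langle u,y\rangle$. By continuity, every $Q(t)$ is self-adjoint, so

$$q(\tau)-q(t)=\langle u(\tau)+u(t),\,y(\tau)-y(t)\rangle+\langle(Q(\tau)-Q(t))u(t),\,u(\tau)\rangle.\tag{3.6}$$

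As $u$ is bounded, $q$ is absolutely continuous.

The graph of $u$ is a subset of a separable metric space and therefore has at most countably many isolated points. Hence, for almost every $t$, there are $\tau_n\to t$ with $\tau_n\ne t$ and $u(\tau_n)\to u(t)$. Dividing (3.6) by $\tau-t$ and passing to the limit along $\tau_n$, we find

$$\dot q=2\langle u,\dot y\rangle+\langle\dot Qu,u\rangle\quad\text{a.e.}$$

Define $x_s$, $p_s$ and $\varphi$ as before. Inequality (3.3) and the relations for $\varphi(0)$ and $\varphi(1)$ do not involve $\dot p$, so they remain valid. Condition (2.1) at $r=p_s$ says that

$$\langle\alpha,y\rangle+\langle\beta,u\rangle\le\langle\dot{\bar x},u\rangle-\langle\dot{\bar p},y\rangle-s\langle\dot Qu,u\rangle.$$

Inserting this into (3.3) gives
$$\varphi'(s)\ge\frac d{dt}\langle\bar p,y\rangle+s\dot q=\frac d{dt}\langle p_s,y\rangle.$$
So (3.5) holds again, and $\langle p_{1/2},y\rangle=\langle\bar p,y\rangle+q/2$ is absolutely continuous.

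It remains to check (2.2) for $(x,p)$. Let $\tilde u$ be the affine function that agrees with $u$ at $a$ and $b$. Then $\bar x-Q\tilde u$ is an arc with lift $\bar p+\tilde u$, and this pair has the same endpoints as $(x,p)$. Thus (H3) gives (2.2), and we conclude as before. ∎

## 4. Examples

In both examples $X=\mathbb R$, $\varepsilon=1$, $\bar x=0$ and $J(\bar x)=0$. All the hypotheses of [3, Theorem 2] hold, yet some arc with graph in $T$ has negative cost. The first example shows that absolute continuity cannot be omitted from Theorem 2. The second shows that $T_0$ cannot be replaced there by $T$.

**Example 1.** On $[0,2\pi]$ take $\bar p=0$ and $L=\frac12(v^2-x^2)$. Let $l$ be $0$ at $(0,0)$ and $+\infty$ elsewhere. Then $H=\frac12(x^2+p^2)$, conditions (H1) and (H3) are immediate, and (2.1) reduces to

$$\dot Q+Q^2+1\le0\quad\text{a.e.}$$

Let $Q(t)=2-\{5t\}$, where braces denote the fractional part. Since $1\le Q\le2$ and $\dot Q=-5$ a.e., (Q) and (H2) hold. Moreover, $T=T_0\supset[0,2\pi]\times(-1,1)$. The arc $x(t)=\frac12\sin(t/2)$ has its graph in this set, but

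$$J(x)=-\frac{3\pi}{32}<0.$$

Continuity of $Q$ would not help. If $c$ is the Cantor function, then $Q(t)=\frac32-\{5t\}+c(\{5t\})$ is continuous and of bounded variation, and it too satisfies $1\le Q\le2$ and $\dot Q=-5$ a.e.

**Example 2.** On $[0,1]$ take $\bar p(t)=t$, $Q=1$ and

$$L=\tfrac12v^2+tv+\tfrac12x^2+x,\qquad 
l(\xi,\eta)=\begin{cases}\frac12\eta^2-\eta-\frac12\xi^2&\text{if }|\xi|<1\text{ and }|\eta|<1,\\ -2&\text{otherwise.}\end{cases}$$

Then $H=\frac12(p-t)^2-\frac12x^2-x$, and (H1) is clear. In (2.1) we have $\alpha=r-t-1$ and $\beta=r-t$, so the left side vanishes. The arcs having a lift are those with $|x|<1$, the lift being $p=t-x$. For them (2.2) holds with equality.

On the other hand, $N_\varepsilon(\bar p)=(-1,2)$, so $T=\{(t,\xi):t-2<\xi<t+1\}$. The arc $x(t)=t$ has its graph in $T$, and

$$J(x)=-2+\tfrac53<0.$$
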